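# On the superlinear local convergence of a filter-SQP method at degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich's trust-region filter-SQP method is known to converge superlinearly to solutions that satisfy linear independence, strict complementarity and second order sufficiency. We remove the first two assumptions by choosing the multiplier estimates differently. The quadratic subproblem, the filter and the acceptance tests stay as they are. Suppose that the iterates converge to a point where the Mangasarian–Fromovitz condition holds, and that every multiplier lies in the safeguarding box of the method and satisfies the second order sufficient condition. Then full SQP-steps are eventually taken, and the convergence is q-superlinear, and q-quadratic if the second derivatives are Lipschitz continuous. The constraint qualification can be replaced by a condition on the linearized constraints that is necessary for superlinear SQP-steps with bounded matrices and safeguarded multipliers. Under the Mangasarian–Fromovitz condition, the nonstrict form of the second order assumption is necessary for bounded matrices to give superlinear steps at all nearby points. The global convergence result is preserved.

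**Key words.** nonlinear programming, filter, SQP, superlinear convergence, nonunique multipliers, Maratos effect

## 1. Introduction

We study the transition of a filter method to full steps of sequential quadratic programming (SQP) at solutions where the multiplier may be nonunique and strict complementarity may fail. The problem is

$$\min f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. Its Lagrangian is $\ell(x,y)=f(x)+y^Tc(x)$.

Filters are due to Fletcher and Leyffer [8], and Fletcher, Leyffer, and Toint [9] proved global convergence of a trust-region version. Because of the Maratos effect, such a method may reject good steps arbitrarily close to a solution. Wächter and Biegler [18] overcome this by second order corrections. Shen, Leyffer, and Fletcher [15] and Gould, Loh, and Robinson [11] use nonmonotone acceptance rules. Ulbrich [17] showed that neither device is needed if the filter stores values of the Lagrangian. These analyses concern regular solutions. In particular, [17, Thm. 2] assumes convergence to a point that satisfies the linear independence constraint qualification (LICQ), strict complementarity and the second order sufficient condition (SOSC).

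Without LICQ there is a difficulty even before any globalization. Bonnans [3] proved fast convergence of local SQP under SOSC and uniqueness of the multiplier, but with nonunique multipliers the rate can drop to linear [19]. The work closest to ours is that of Fischer [7], who keeps the ordinary subproblem and computes its multiplier from an auxiliary quadratic program. His local result requires the Mangasarian–Fromovitz constraint qualification (MFCQ), SOSC, a constant rank condition and a weak complementarity condition.

Other approaches alter the subproblem. They leave out linearized constraints [20], use quadratic constraints [2], or add a dual stabilization term [19, 21, 6, 23]. Stabilized SQP needs no constraint qualification and needs SOSC only near the current multiplier. It has been globalized by a filter in Shen, Zhang, and Liu [16] and by a merit function in Gill, Kungurtsev, and Robinson [10]. These results do not say how much degeneracy the ordinary SQP-step can tolerate.

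We answer this question, up to the gap between a strict and a nonstrict inequality, within the algorithm of [17]. As there, the local results assume that the iterates converge and that the multipliers respect a prescribed bound.

- Under MFCQ and SOSC for all multipliers, full SQP-steps are eventually taken and the primal iterates converge q-superlinearly, or q-quadratically for Lipschitz second derivatives (Theorem 2). This removes LICQ and strict complementarity from [17] and both additional conditions from [7]. MFCQ can be replaced by a condition on the linearized constraints alone.
- The filter needs less than the steps do. For exact or suitable semidefinite matrices, superlinear SQP-steps with bounded multipliers are eventually accepted under a second order condition in which the multiplier may depend on the direction (Theorem 3). No constraint qualification is used.
- The condition on the linearized constraints is necessary for superlinear SQP-steps with bounded matrices and safeguarded multipliers. Under MFCQ, so is nonnegative curvature for all multipliers, if such steps are to exist at all nearby points (Theorem 4). Thus the weaker hypotheses of stabilized methods are out of reach for ordinary steps.
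- The same multiplier rules give global convergence (Theorem 5). In [17] the local and global requirements on the multipliers are reconciled, for inequality constraints, only after a subproblem has identified the active set.

The main idea is to use two different multipliers. The one in the filter maximizes the Lagrangian over a set of approximate multipliers. The one in the Hessian is complementary to the linearized constraints at a point very close to the solution. In general the latter cannot depend continuously on $x$.

Section 2 recalls the algorithm. Section 3 contains the multiplier rules, the proof of fast local convergence and the necessity results. Section 4 treats global convergence.

## 2. A trust-region filter-SQP algorithm

Write $g=\nabla f$ and $H(x,y)=\nabla_{xx}\ell(x,y)$, and let $A(x)$ be the Jacobian of $c$, with rows $a_i(x)^T$. A subscript $k$ denotes evaluation at the $k$-th iterate, and $\|\cdot\|$ is the Euclidean norm. Put

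$$\mathcal L(x)=\{s: c_{\mathcal E}(x)+A_{\mathcal E}(x)s=0,\ c_{\mathcal I}(x)+A_{\mathcal I}(x)s\le0\}.$$

For a symmetric matrix $B_k$, the subproblem $\mathrm{QP}(x_k,\Delta)$ is

$$\min\ q_k(s)=f_k+g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad s\in\mathcal L(x_k),\ \|s\|_\infty\le\Delta .$$

A solution always means a global solution. With $c^+=\max\{c,0\}$ and $c^-=\min\{c,0\}$, define

$$h(x)=\|c_{\mathcal E}(x)\|_1+\|c^+_{\mathcal I}(x)\|_1,\qquad \theta(x,y)=\|c_{\mathcal E}(x)\|^2+\|c^+_{\mathcal I}(x)\|^2+(y_{\mathcal I}^Tc^-_{\mathcal I}(x))^2 .$$

The filter $\mathcal F_k$ is a set of pairs $(\theta_j,\ell_j)$. When a pair is added, the pairs it dominates are deleted. A point $(x,y)$ is *acceptable* to a set of pairs if each of them satisfies

$$\theta(x,y)\le\beta\theta_j\quad\text{or}\quad \ell(x,y)+\gamma\theta(x,y)\le\ell_j. \tag{1}$$

The subproblem is *compatible* if it is feasible and $\theta_k^{1/2}\le\kappa_\Delta\Delta^{1+\xi}$. For a trial step $s$ with multiplier estimate $y$, let

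$$\mathrm{pred}=\ell_k-q_k(s),\qquad \mathrm{ared}=\ell_k-\ell(x_k+s,y).$$

**Algorithm 1** (Ulbrich [17, Alg. 2]). Fix $0<\gamma<\beta<1$, $\sigma,\xi\in(0,1)$, $\psi\in(1/2,1]$ and $\kappa_\theta,\kappa_\Delta,\Delta_{\min},\theta_{\max}>0$.

0. Set $k=1$ and $\mathcal F_1=\{(\theta_{\max},-\infty)\}$.
1. (Restoration.) Find $(x_k,y_k)$ acceptable to $\mathcal F_k$ and $\Delta\ge\Delta_{\min}$ for which $\mathrm{QP}(x_k,\Delta)$ is compatible.
2. If $x_k$ is a Karush–Kuhn–Tucker (KT) point, stop. Otherwise choose $B_k$.
3. If $\mathrm{QP}(x_k,\Delta)$ is incompatible, add $(\theta_k,\ell_k)$ to the filter, increase $k$ and go to 1. Otherwise compute a solution $s$ and a multiplier estimate $y$.
4. If $(x_k+s,y)$ is not acceptable to $\mathcal F_k\cup\{(\theta_k,\ell_k)\}$, halve $\Delta$ and go to 3.
5. If $\mathrm{pred}>\kappa_\theta\theta_k^{\psi/2}$ and $\mathrm{ared}<\sigma\,\mathrm{pred}$, halve $\Delta$ and go to 3.
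6. If $\mathrm{pred}\le\kappa_\theta\theta_k^{\psi/2}$, add $(\theta_k,\ell_k)$ to the filter.
7. Set $(x_{k+1},y_{k+1})=(x_k+s,y)$, choose $\Delta\ge\Delta_{\min}$, increase $k$ and go to 2.

We stop at every KT point, whereas [17] stops when $s=0$. Every filter entry has $\theta_j>0$. Indeed, if $\theta_k=0$, then all subproblems are compatible and $\ell_k=f_k$. Since $x_k$ is not a KT point, Farkas' lemma gives $\mathrm{pred}>0$, so nothing is added.

**Assumptions (A1)–(A3).**

- (A1) The iterates and trial points lie in a compact convex set $X$.
- (A2) $f$ and $c$ are twice continuously differentiable on an open set containing $X$.
- (A3) The matrices $B_k$ are bounded.

**Theorem 1** ([17, Thm. 3] with $\zeta=1$). *Assume (A1)–(A3). Let all multiplier estimates be uniformly bounded with $y_{\mathcal I}\ge0$, and let those of step 3 satisfy*

$$|y_{\mathcal I}^Tc^-_{\mathcal I}(x_k+s)|\le M_L\Delta^2 \tag{2}$$

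*with a constant $M_L$. Then the restoration fails, or a KT point is found, or the iterates have a feasible accumulation point that is a KT point or violates MFCQ.*

## 3. Transition to fast local convergence

Fix a safeguard $M>0$. For $J\subset\mathcal I$ put

$$\mathcal Y=\{y: y_{\mathcal I}\ge0,\ \|y\|_\infty\le M\},\qquad \mathcal Y_J=\{y\in\mathcal Y: y_{\mathcal I\setminus J}=0\}.$$

For a feasible point $\bar x$, let $\mathcal A\subset\mathcal I$ be its set of active inequalities, and let

$$\Lambda=\{v\in\mathcal Y_{\mathcal A}:\nabla_x\ell(\bar x,v)=0\},\qquad\Lambda_J=\Lambda\cap\mathcal Y_J.$$

**Assumption (A4).** The iterates form an infinite sequence that converges to a feasible point $\bar x$ with $\Lambda\ne\emptyset$.

Bars denote evaluation at $\bar x$, and $\bar H(v)=H(\bar x,v)$. The critical cone is

$$\mathcal C=\{u:\bar g^Tu\le0,\ \bar A_{\mathcal E}u=0,\ \bar A_{\mathcal A}u\le0\}.$$

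We use the following conditions only where they are named.

- **(G)** For each $u\in\mathcal C\setminus\{0\}$ there is $v\in\Lambda$ with $u^T\bar H(v)u>0$.
- **(S)** $u^T\bar H(v)u>0$ for all $u\in\mathcal C\setminus\{0\}$ and all $v\in\Lambda$.
- **(M)** MFCQ holds at $\bar x$, and all Lagrange multipliers of $\bar x$ lie in $\mathcal Y$.

MFCQ means that $\bar A_{\mathcal E}$ has full row rank and that some $u$ satisfies $\bar A_{\mathcal E}u=0$ and $\bar A_{\mathcal A}u<0$. It makes the multiplier set bounded, so the second part of (M) holds for large $M$. Clearly (S) implies (G). Under (M), condition (G) is equivalent to quadratic growth of $f$ on the feasible set [4]. It can hold although no single multiplier satisfies SOSC [1].

Assumptions (A1), (A2) and (A4) are in force throughout this section. Subsections 3.1 and 3.4 apply to any sequence $x_k\to\bar x$ with $x_k\ne\bar x$. Set $e_k=x_k-\bar x$ and $t_k=\|e_k\|$, which is positive by step 2, and let

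$$\omega_k=t_k+\max_{\|x-\bar x\|\le t_k}\Big(\|\nabla^2f(x)-\nabla^2f(\bar x)\|+\sum_i\|\nabla^2c_i(x)-\nabla^2c_i(\bar x)\|\Big).$$

Then $\omega_k\to0$, and $\omega_k=O(t_k)$ if the second derivatives are Lipschitz continuous near $\bar x$. A hat on $c$ or $A$ selects the rows in $\mathcal E\cup\mathcal A$. Taylor's theorem gives, uniformly in $v\in\Lambda$, $y\in\mathcal Y$ and $s\in\mathbb R^n$,

$$\ell(x_k,v)=\bar f+\tfrac12e_k^T\bar H(v)e_k+o(t_k^2), \tag{3}$$

$$\nabla_x\ell(x_k,y)+H(x_k,y)s=\nabla_x\ell(\bar x,y)+H(x_k,y)(e_k+s)+O(t_k\omega_k), \tag{4}$$

$$\hat c_k+\hat A_ks=\hat A_k(e_k+s)+O(t_k^2). \tag{5}$$

If $B_k$ is bounded and $e_k+s_k=o(t_k)$, then (3) and (4) yield

$$q_k(s_k)+v^T(c_k+A_ks_k)=\bar f+\tfrac12e_k^T(B_k-\bar H(v))e_k+o(t_k^2)\qquad(v\in\Lambda). \tag{6}$$

We will often use that $v^T(c_k+A_ks)\le0$ for $v\in\Lambda$ and $s\in\mathcal L(x_k)$.

### 3.1. Choice of the Hessian and local behavior of the steps

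Let $L(x)=\max_{v\in\Lambda}\ell(x,v)$. The first lemma is a form of the standard sufficiency argument, cf. [4].

**Lemma 1.** *Under (G), no sequence $x_k\to\bar x$ with $x_k\neq\bar x$ satisfies*

$$h(x_k)=o(t_k),\qquad f(x_k)\le\bar f+o(t_k),\qquad L(x_k)\le\bar f+o(t_k^2).$$

*Proof.* By the first two relations, every accumulation point $u$ of $e_k/t_k$ lies in $\mathcal C$. The third relation and (3) give $u^T\bar H(v)u\le0$ for all $v\in\Lambda$, contrary to (G). □

Following the identification technique of [5], we derive a tolerance from a residual. Define

$$r(x)=h(x)+\min_{y\in\mathcal Y}\big(\|\nabla_x\ell(x,y)\|_\infty+|y_{\mathcal I}^Tc_{\mathcal I}^-(x)|\big),\qquad \varepsilon(x)=r(x)^{1/3},$$

$$\mathcal A(x)=\{i\in\mathcal I:c_i(x)\ge-\varepsilon(x)\},\qquad \mathcal M(x)=\{y\in\mathcal Y_{\mathcal A(x)}:\|\nabla_x\ell(x,y)\|_\infty\le\varepsilon(x)\}.$$

The value $r(x)$ is obtained from a linear program.

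**Lemma 2.** *Under (G) there are $\kappa_1,\kappa_2>0$ with $\kappa_1\|x-\bar x\|^2\le r(x)\le\kappa_2\|x-\bar x\|$ near $\bar x$. Consequently $\varepsilon_k\to0$ and $t_k=o(\varepsilon_k)$. Moreover, $\mathcal A(x)=\mathcal A$ and $\Lambda\subset\mathcal M(x)$ for all $x$ near $\bar x$.*

*Proof.* Inserting any $v\in\Lambda$ gives the upper bound.

Suppose that $r(x_k)=o(t_k^2)$ along a sequence $x_k\to\bar x$, $x_k\ne\bar x$, with minimizers $z_k\in\mathcal Y$. We may assume $z_k\to v$, and then $v\in\Lambda$. We have $h(x_k)=o(t_k^2)$ and $(z_k)_ic_i(x_k)=o(t_k^2)$ for every $i$. Hence $v^Tc_k=o(t_k^2)$, and $(z_k)_i=o(t_k^2)$ for $i\in\mathcal I\setminus\mathcal A$. Now (3) gives

$$f_k-\bar f=\tfrac12e_k^T\bar H(v)e_k+o(t_k^2).$$

Expanding $\ell(\cdot,z_k)$ about $x_k$ and using $\nabla_x\ell(x_k,z_k)=o(t_k^2)$ gives

$$\bar f-f_k=\ell(\bar x,z_k)-\ell(x_k,z_k)+o(t_k^2)=\tfrac12e_k^T\bar H(v)e_k+o(t_k^2).$$

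Thus $f_k-\bar f=o(t_k^2)$ and $L(x_k)\le f_k+Mh(x_k)\le\bar f+o(t_k^2)$. This contradicts Lemma 1.

The remaining claims follow because $c_{\mathcal A}(x)$ and $\nabla_x\ell(x,v)$, $v\in\Lambda$, are $O(\|x-\bar x\|)$. □

**Lemma 3.** *Let $J_k\subset\mathcal A$. Let $z_k\in\mathbb R^m$ satisfy $(z_k)_{J_k}\ge0$, $(z_k)_{\mathcal I\setminus J_k}=0$ and $\nabla_x\ell(x_k,z_k)\to0$. Suppose that $z_k\in\mathcal Y$ for all $k$ or that (M) holds. Then $z_k$ is bounded, $\Lambda_{J_k}\ne\emptyset$ for large $k$, and*

$$\operatorname{dist}(z_k,\Lambda_{J_k})=O(\|\nabla_x\ell(x_k,z_k)\|+t_k).$$

*Proof.* There are finitely many index sets, so we may take $J_k=J$ fixed. If $z_k$ were unbounded, an accumulation point of $z_k/\|z_k\|$ would contradict MFCQ. Every accumulation point of $z_k$ lies in $\Lambda_J$. Finally, $\nabla_x\ell(\bar x,z_k)=\nabla_x\ell(x_k,z_k)+O(t_k)$. Hoffman's theorem [13], which bounds the distance to a nonempty polyhedron by a multiple of the residual, gives the estimate. Under (M) we apply it to the description of $\Lambda_J$ without the box constraint. □

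The attainable accuracy of an SQP-step turns out to be governed by the linearized constraints. For $s\in\mathcal L(x)$, let $J(x,s)=\{i\in\mathcal I:c_i(x)+a_i(x)^Ts=0\}$, and define

$$\delta(x)=\min\{\|x+s-\bar x\|: s\in\mathcal L(x),\ \Lambda_{J(x,s)}\ne\emptyset\},\qquad\min\emptyset=\infty. \tag{7}$$

The minimum is taken over a finite union of polyhedra. The condition $\Lambda_{J(x,s)}\neq\emptyset$ says that $v^T(c(x)+A(x)s)=0$ for some $v\in\Lambda$. The function $\delta$ appears only in the analysis.

We give two rules for a multiplier $\hat y_k\in\mathcal Y$ and set $B_k=H(x_k,\hat y_k)$. Neither rule evaluates the problem functions away from $x_k$. Within the rules, hats on $c$ and $A$ refer to $\mathcal E\cup\mathcal A(x_k)$. For $J\subset\mathcal A(x_k)$, let $y^J$ minimize $\|\nabla_x\ell(x_k,y)\|_\infty$ over $\mathcal Y_J$. Call $J$ *admissible* if this minimum is at most $\varepsilon_k$.

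**Rule V.** For each inclusion-minimal admissible $J$, compute a solution $s^J$ of $\mathrm{QP}(x_k,\varepsilon_k)$ with the matrix $H(x_k,y^J)$. Let $\hat y_k=y^J$ for a set $J$ with the smallest value $\chi_k(s^J)$, where

$$\chi_k(s)=\|\hat c_k+\hat A_ks\|_\infty+\min_{y\in\mathcal Y_{\mathcal A(x_k)}}\|\nabla_x\ell(x_k,y)+H(x_k,y)s\|_\infty .$$

**Rule P.** Put $y^0=y^{\mathcal A(x_k)}$, and let $(p_k,z)$ minimize

$$\|\hat c_k+\hat A_kp\|_\infty+\|\nabla_x\ell(x_k,y^0)+H(x_k,y^0)p+\hat A_k^Tz\|_\infty+\|p\|^2+\|z\|^2. \tag{8}$$

Let $\hat y_k$ be the projection onto $\mathcal Y$ of any Lagrange multiplier of

$$\min\ g_k^Ts+\frac{\|s-p_k\|^2}{2\|p_k\|}\quad\text{subject to}\quad s\in\mathcal L(x_k). \tag{9}$$

If a rule is undefined, because there is no admissible set, a subproblem is infeasible or $p_k=0$, any $\hat y_k\in\mathcal Y$ may be taken.

*Remark 1.* Under (M) and (S), the minimal admissible sets are eventually the supports in $\mathcal I$ of the vertices of $\Lambda$. Rule V then compares the ordinary SQP-steps that belong to these vertices. If the multiplier is unique, there is one candidate and nothing to compare. In general the number of candidates may be exponential in $m$.

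Rule P avoids the enumeration and solves only a fixed number of convex problems. The predictor (8) is a regularized Newton step of the kind used in [22], and it is never taken as a step. The idea of obtaining the multiplier from an auxiliary QP is Fischer's [7]. What matters in (9) is the shift by $p_k$ together with the weight $1/\|p_k\|$.

**Definition 1.** Steps $s_k$ are *fast* if

$$e_k+s_k=o(t_k),\qquad h(x_k+s_k)=O(t_k^2),\qquad f(x_k+s_k)\le\bar f+O(t_k^2).$$

**Proposition 1.** *Let (S) hold, and suppose that one of the following applies:*

- *(a) Rule V is used, $\delta(x_k)=o(t_k)$, and $\eta_k=\delta(x_k)+t_k\omega_k$;*
- *(b) Rule P is used, (M) holds, and $\eta_k=t_k\omega_k$.*

*Then $\operatorname{dist}(\hat y_k,\Lambda)\to0$, and there is $\bar\Delta>0$ such that $\mathrm{QP}(x_k,\bar\Delta)$ is feasible for large $k$. Every sequence $s_k$ of its solutions is fast and satisfies $e_k+s_k=O(\eta_k)$.*

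The proof rests on three lemmas. In the first two, $\eta_k$ is any sequence with $t_k\omega_k\le\eta_k=o(t_k)$.

**Lemma 4.** *Under (S) there is $\bar\Delta>0$ with the following property. Let $B_k=H(x_k,\hat y_k)$ with $\operatorname{dist}(\hat y_k,\Lambda)\to0$, and let $s_k^0\in\mathcal L(x_k)$ satisfy $e_k+s_k^0=O(\eta_k)$. Assume one of the following:*

- *(i) there are $v_k\in\Lambda$ with $v_k^T(c_k+A_ks_k^0)=0$ and $\hat y_k-v_k=O(\eta_k/t_k)$;*
- *(ii) $s_k^0$ is a local minimizer of $q_k$ on $\mathcal L(x_k)$.*

*Then every sequence $s_k$ of solutions of $\mathrm{QP}(x_k,\bar\Delta)$ satisfies $e_k+s_k=O(\eta_k)$.*

*Proof.* By (S) and compactness there is $\nu>0$ such that $u^T\bar H(v)u>0$ for all $v\in\Lambda$ and all unit vectors $u$ with

$$\bar g^Tu\le\nu,\qquad\bar A_{\mathcal E}u=0,\qquad\bar A_{\mathcal A}u\le0. \tag{10}$$

Choose $\bar\Delta>0$ with $\sqrt n\,\bar\Delta\max_{v\in\Lambda}\|\bar H(v)\|\le\nu$, and let $w_k=s_k-s_k^0$. We claim that

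$$(g_k+B_ks_k^0)^Tw_k\ge-O(\eta_k)\|w_k\|. \tag{11}$$

In case (ii) the left side is nonnegative, because $\mathcal L(x_k)$ is convex. In case (i) it equals

$$(\nabla_x\ell(x_k,v_k)+B_ks_k^0)^Tw_k-v_k^T(c_k+A_ks_k).$$

Here $-v_k^T(c_k+A_ks_k)\ge0$, and $\nabla_x\ell(x_k,v_k)+B_ks_k^0=O(\eta_k)$ by (4). This proves (11).

Since $s_k^0\to0$, it is feasible for the subproblem when $k$ is large. Hence

$$(g_k+B_ks_k^0)^Tw_k+\tfrac12w_k^TB_kw_k\le0. \tag{12}$$

Suppose that $\|w_k\|/\eta_k\to\infty$ along a subsequence. We may assume that $w_k/\|w_k\|\to u$ and $\hat y_k\to v\in\Lambda$. By (5), $\hat c_k+\hat A_ks_k^0=O(\eta_k)$, so the feasibility of $s_k$ gives $\bar A_{\mathcal E}u=0$ and $\bar A_{\mathcal A}u\le0$. Dividing (12) by $\|w_k\|$ and using $\limsup\|w_k\|\le\sqrt n\,\bar\Delta$ gives $\bar g^Tu\le\nu$. Thus $u$ satisfies (10). But dividing (12) by $\|w_k\|^2$ and using (11) gives $u^T\bar H(v)u\le0$, a contradiction. □

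The next lemma is a variant of the error bound of Hager and Gowda [12].

**Lemma 5.** *Let (S) hold. Suppose that $s_k\to0$, $y_k'\in\mathcal Y_{\mathcal A}$, $z_k=O(\omega_k)$, and*

$$\hat c_k+\hat A_ks_k=O(\eta_k),\qquad \nabla_x\ell(x_k,y'_k)+H(x_k,y'_k)s_k+\hat A_k^Tz_k=O(\eta_k).$$

*Then $d_k:=e_k+s_k=O(\eta_k)$.*

*Proof.* Otherwise, along a subsequence, $\|d_k\|/\eta_k\to\infty$, $d_k/\|d_k\|\to u$ and $y_k'\to v$. The second hypothesis gives $v\in\Lambda$. The first and (5) give $\hat A(\bar x)u=0$. Since $\bar g$ lies in the range of $\hat A(\bar x)^T$, we have $\bar g^Tu=0$. Hence $u\in\mathcal C$ and $u^T\nabla_x\ell(\bar x,y'_k)=0$. Also $u^T\hat A_k^Tz_k=O(t_k\omega_k)$.

Multiplying the second hypothesis by $u^T$ and using (4), we obtain $u^TH(x_k,y_k')d_k=O(\eta_k)$. Thus $u^T\bar H(v)u=0$, contrary to (S). □

**Lemma 6.** *Let (M) hold, let $t_k^2\le\eta_k=o(t_k)$, and let $p_k$ be any vectors with $e_k+p_k=O(\eta_k)$. For large $k$, problem (9) has a solution $s_k^0$. If $z_k$ is any of its multipliers, there is $v_k\in\Lambda$ such that*

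$$e_k+s_k^0=O(\eta_k),\qquad v_k^T(c_k+A_ks_k^0)=0,\qquad z_k-v_k=O(\eta_k/t_k).$$

*In particular, the choice $p_k=-e_k$, $\eta_k=t_k^2$ shows that $\delta(x_k)=O(t_k^2)$.*

The proof is given in the appendix.

**Proof of Proposition 1.** Let $k$ be large, so that $\mathcal A(x_k)=\mathcal A$. If $\Lambda_J\neq\emptyset$, then $\nabla_x\ell(x_k,y^J)=O(t_k)=o(\varepsilon_k)$. Together with Lemma 3, this shows that $J$ is admissible exactly when $\Lambda_J\ne\emptyset$, and that in this case

$$\operatorname{dist}(y^J,\Lambda_J)=O(t_k). \tag{13}$$

Take $\bar\Delta$ from Lemma 4.

(a) Let $s_k^0$ attain the minimum in (7). Then $J(x_k,s_k^0)\subset\mathcal A$, and this set contains a minimal admissible set $J_k^*$. By (13), case (i) of Lemma 4 applies to the multiplier $y^{J_k^*}$. Hence all solutions for this multiplier and the radius $\bar\Delta$ are $-e_k+O(\eta_k)$. Since $t_k=o(\varepsilon_k)$ and $\varepsilon_k\to0$, they are also exactly the solutions for the radius $\varepsilon_k$. Inserting any $v\in\Lambda$ in the definition of $\chi_k$, we obtain $\chi_k(s^{J_k^*})=O(\eta_k)$ from (4) and (5).

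The set $J_k$ selected by the rule therefore satisfies $\chi_k(s^{J_k})=O(\eta_k)$. As $\|s^{J_k}\|_\infty\le\varepsilon_k\to0$, Lemma 5 with $z_k=0$ gives $e_k+s^{J_k}=O(\eta_k)$. The trust-region constraint is thus inactive at $s^{J_k}$. By (13), $\operatorname{dist}(\hat y_k,\Lambda)\to0$. Case (ii) of Lemma 4, applied with $s^{J_k}$ as reference point, yields $e_k+s_k=O(\eta_k)$.

(b) By (13) there is $v^0\in\Lambda$ with $y^0-v^0=O(t_k)$. At $p=-e_k$ and $z=(v^0-y^0)_{\mathcal E\cup\mathcal A}$, the function (8) has the value $O(t_k\omega_k)$, by (4) and (5). At its minimizer both residuals are therefore $O(t_k\omega_k)$. Moreover, $p_k$ and $z$ are $O(\sqrt{t_k\omega_k})=O(\omega_k)$. Lemma 5 gives $e_k+p_k=O(\eta_k)$.

Now Lemma 6 provides $s_k^0$ and $v_k$. Projection onto $\mathcal Y$ does not increase the distance to $v_k$, so $\hat y_k-v_k=O(\eta_k/t_k)$. Case (i) of Lemma 4 yields $e_k+s_k=O(\eta_k)$.

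In both cases $s_k\in\mathcal L(x_k)$ and $s_k=O(t_k)$, so $h(x_k+s_k)=O(t_k^2)$. Also, $s_k^0$ is feasible for the subproblem and complementary to an element of $\Lambda$. Thus (6) gives

$$f(x_k+s_k)=q_k(s_k)+O(t_k^2)\le q_k(s_k^0)+O(t_k^2)=\bar f+O(t_k^2).$$

Hence the steps are fast. □

### 3.2. Choice of the filter multipliers to avoid the Maratos effect

The acceptance proof in [17] uses an exact augmented Lagrangian built from a Lipschitz continuous multiplier function. Under (G) no augmented Lagrangian need be locally convex [1]. We instead arrange that every stored value $\ell_k$ is eventually at least $L(x_k)$.

Let $Y(x)$ be a solution of the linear program

$$\max\ y^Tc(x)\quad\text{subject to}\quad y\in\mathcal M(x),$$

and put $Y(x)=0$ if $\mathcal M(x)$ is empty. Linear programs over sets like $\mathcal M(x)$ were used by Wright [21], with other objectives. For $\Delta\ge0$, define

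$$y(x,\Delta)=\begin{cases}Y(x)&\text{if }Y(x)^Tc(x)\ge-\Delta^2,\\0&\text{otherwise.}\end{cases}$$

In both cases

$$\ell(x,y(x,\Delta))\ge\ell(x,Y(x))\qquad\text{and}\qquad y(x,\Delta)^Tc(x)\ge-\Delta^2. \tag{14}$$

The first inequality serves the local analysis and the second the global one.

**Assumption (A5).** Step 1 uses $y_k=y(x_k,0)$, and step 3 uses $y=y(x_k+s,\Delta)$.

**Lemma 7.** *Assume (A5) and (G). Then $\theta_k\to0$, and there are $\lambda>0$ and $K_0$ such that for all $k\ge K_0$*

$$\ell_k\ge L(x_k),\qquad\max\{\theta_k,\ \ell_k-\bar f\}\ge\lambda t_k^2. \tag{15}$$

*Proof.* By Lemma 2, eventually $y_k\in\mathcal Y_{\mathcal A}$ and $\Lambda\subset\mathcal M(x_k)$. The first fact gives $\theta_k\to0$. The second, together with (14), gives $\ell_k\ge L(x_k)$.

If no $\lambda$ exists, then $\theta_k=o(t_k^2)$ and $\ell_k\le\bar f+o(t_k^2)$ along a subsequence. There we have $h(x_k)\le\sqrt{m\theta_k}=o(t_k)$ and

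$$f_k\le\ell_k+Mh(x_k)+\theta_k^{1/2}\le\bar f+o(t_k),\qquad L(x_k)\le\ell_k\le\bar f+o(t_k^2).$$

This contradicts Lemma 1. □

**Lemma 8.** *Assume (G). Let $s_k$ be fast, and put $x_k^+=x_k+s_k$ and $y_k^+=Y(x_k^+)$. Then*

$$(y_k^+)^Tc(x_k^+)\to0,\qquad\theta(x_k^+,y_k^+)=o(t_k^2),\qquad\ell(x_k^+,y_k^+)\le\bar f+o(t_k^2).$$

*Proof.* Eventually $y_k^+\in\mathcal M(x_k^+)\subset\mathcal Y_{\mathcal A}$, and $\hat c(x_k^+)=o(t_k)$. This gives the first two claims.

It suffices to prove the third along subsequences with $y_k^+\to v$. Then $v\in\Lambda$, and $\ell(x_k^+,v)=\bar f+o(t_k^2)$ by (3). Therefore

$$v^Tc(x_k^+)=\ell(x_k^+,v)-f(x_k^+)\ge-O(t_k^2).$$

Each term of this sum is at most $Mh(x_k^+)=O(t_k^2)$. It follows that $c_i(x_k^+)=O(t_k^2)$ whenever $i\in\mathcal E$ or $v_i>0$. For these indices, $(y_k^+-v)_ic_i(x_k^+)=o(t_k^2)$. For the others,

$$(y_k^+-v)_ic_i(x_k^+)\le(y_k^+)_i\,h(x_k^+)=o(t_k^2).$$

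Summation gives $\ell(x_k^+,y_k^+)\le\ell(x_k^+,v)+o(t_k^2)=\bar f+o(t_k^2)$. □

### 3.3. Proof of the transition

Our main result is the following.

**Theorem 2.** *Assume (A1), (A2), (A4), (A5) and (S). Let $B_k=H(x_k,\hat y_k)$, and suppose that one of the following holds:*

- *(a) (M) holds, and Rule V or Rule P is used;*
- *(b) the constraints in $\mathcal E\cup\mathcal A$ are affine, and Rule V is used;*
- *(c) $\delta(x_k)=o(t_k)$, and Rule V is used.*

*Then there is $\bar\Delta>0$ such that, for all large $k$, Algorithm 1 does not enter restoration and $x_{k+1}-x_k$ solves $\mathrm{QP}(x_k,\bar\Delta)$ with inactive trust-region constraint. Moreover,*

$$\|x_{k+1}-\bar x\|=O(\delta(x_k)+t_k\omega_k), \tag{16}$$

*so the convergence is q-superlinear. In cases (a) and (b) we have $\delta(x_k)=O(t_k^2)$, and the convergence is q-quadratic if $\nabla^2f$ and the $\nabla^2c_i$ are Lipschitz continuous near $\bar x$.*

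The conditions imposed on $\bar x$ in [17, Thm. 2] imply (S) and (M), provided that the unique multiplier lies in $\mathcal Y$. Under our weaker conditions the solution of the subproblem need not be unique, and any solution may be used.

We derive Theorem 2 from an acceptance result that requires only (G) and allows other matrices.

**Theorem 3.** *Assume (A1)–(A5) and (G). Suppose that, for some $\bar\Delta>0$, the problem $\mathrm{QP}(x_k,\bar\Delta)$ is feasible for large $k$ and every sequence of its solutions is fast. Suppose also that one of the following holds:*

- *(i) $B_k-\bar H(v_k)\to0$ for some $v_k\in\Lambda$;*
- *(ii) the $B_k$ are positive semidefinite and $\sigma<1/2$.*

*Then, for all large $k$, Algorithm 1 does not enter restoration and $x_{k+1}-x_k$ solves $\mathrm{QP}(x_k,\bar\Delta)$.*

*Remark 2.* Solutions with $e_k+s_k=o(t_k)$ are fast whenever their QP multipliers $z_k$ are bounded, which holds under (M) by Lemma 3. Indeed, $h(x_k+s_k)=O(t_k^2)$. Complementarity and $\nabla_x\ell(x_k,z_k)=-B_ks_k=O(t_k)$ give

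$$f(x_k+s_k)=\ell(x_k+s_k,z_k)+O(t_k^2)=\ell(\bar x,z_k)+O(t_k^2)=\bar f+O(t_k^2).$$

**Proof of Theorem 3.** Put $\tilde\Delta=\frac12\min\{\bar\Delta,\Delta_{\min}\}$. For large $k$, all solutions of $\mathrm{QP}(x_k,\bar\Delta)$ have norm less than $\tilde\Delta$. The problems $\mathrm{QP}(x_k,\Delta)$ with $\tilde\Delta\le\Delta\le\bar\Delta$ therefore have the same solutions, which we call *full steps*. The estimates below are uniform over full steps, since the hypothesis covers every selection.

As $\theta_k\to0$, the subproblem is eventually compatible for all $\Delta\ge\tilde\Delta$. By Lemma 8, the multiplier that (A5) attaches to a full step $s_k$ at such a radius is eventually $y_k^+=Y(x_k+s_k)$.

*Full steps pass step 5.* Let $\alpha_k=\ell_k-\bar f$. Lemma 8 gives $\mathrm{ared}\ge\alpha_k-o(t_k^2)$. By (6), uniformly in $v\in\Lambda$,

$$\mathrm{pred}\le\alpha_k+\tfrac12e_k^T(\bar H(v)-B_k)e_k+o(t_k^2).$$

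In case (i) take $v=v_k$. In case (ii) use $\frac12e_k^T\bar H(v)e_k\le\alpha_k+o(t_k^2)$, which follows from (3) and (15). We obtain

$$\mathrm{pred}\le\mu\alpha_k+o(t_k^2),$$

with $\mu=1$ in case (i) and $\mu=2$ in case (ii). In both cases $\sigma\mu<1$.

Suppose that $\mathrm{pred}>\kappa_\theta\theta_k^{\psi/2}$. If $\alpha_k<\lambda t_k^2$, then $\theta_k\ge\lambda t_k^2$ by (15), and so

$$\kappa_\theta\lambda^{\psi/2}t_k^\psi<\mu\lambda t_k^2+o(t_k^2).$$

This is impossible for large $k$, because $\psi\le1$. Hence $\alpha_k\ge\lambda t_k^2$, and

$$\mathrm{ared}-\sigma\,\mathrm{pred}\ge(1-\sigma\mu)\lambda t_k^2-o(t_k^2)>0.$$

*Full steps pass step 4 at records.* Call $k$ a *record* if $t_k\le t_j$ for all $j\le k$. The use of such indices, like the treatment of the inner loop below, follows [17]. There are infinitely many records, since $0<t_k\to0$.

Only finitely many filter entries are created before iteration $K_0$, and each has a positive first component. For large $k$ they satisfy the first inequality in (1).

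Now let $k$ be a large record and $K_0\le j\le k$. By (15), either $\theta_j\ge\lambda t_k^2$ or $\ell_j\ge\bar f+\lambda t_k^2$. Lemma 8 gives the first inequality in (1) in the former case and the second inequality in the latter. The threshold for $k$ does not depend on $j$.

*The inner loop.* At a large record $k$, the loop starts from $\Delta\ge2\tilde\Delta$. If it reaches a radius in $(\tilde\Delta,2\tilde\Delta]$, it computes a full step and accepts it. Otherwise it accepts a step at a larger radius. That step equals $x_{k+1}-x_k$, so its norm is less than $\tilde\Delta$ for large $k$. It then solves $\mathrm{QP}(x_k,\tilde\Delta)$ and is again a full step.

In either case $t_{k+1}=o(t_k)$, so $k+1$ is a record too. Induction from a sufficiently large record completes the proof. □

**Proof of Theorem 2.** In case (a), Lemma 6 gives $\delta(x_k)=O(t_k^2)$. In case (b), the step $s=-e_k$ lies in $\mathcal L(x_k)$ for large $k$ and has $J(x_k,s)=\mathcal A$, so $\delta(x_k)=0$. Proposition 1 therefore applies in all three cases.

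The matrices $B_k$ are bounded, (S) implies (G), and $\operatorname{dist}(\hat y_k,\Lambda)\to0$ gives condition (i) of Theorem 3. That theorem shows that full steps are eventually taken. Proposition 1 gives (16), and the stated rates follow. □

### 3.4. Necessity of the assumptions

We show that other choices of the matrices cannot do essentially better. Under (M), Robinson's stability theorem [14] provides a constant $\kappa$ such that

$$\operatorname{dist}(s,\mathcal L(x))\le\kappa\big(\|c_{\mathcal E}(x)+A_{\mathcal E}(x)s\|+\|(c_{\mathcal I}(x)+A_{\mathcal I}(x)s)^+\|\big) \tag{17}$$

for all $(x,s)$ near $(\bar x,0)$.

**Theorem 4.** *Let $x_k\to\bar x$ with $x_k\ne\bar x$, let $B_k$ be any bounded sequence of symmetric matrices, and let $s_k$ solve $\mathrm{QP}(x_k,\Delta)$ for a fixed $\Delta>0$.*

- *(a) Suppose that $s_k\to0$, and that (M) holds or the QP multipliers can be chosen in $\mathcal Y$. Then $\|e_k+s_k\|\ge\delta(x_k)$ for large $k$.*
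- *(b) Suppose that (M) holds, $e_k/t_k\to u\in\mathcal C$ and $e_k+s_k=o(t_k)$. Then $u^T\bar H(v)u\ge0$ for every $v\in\Lambda$.*

*Proof.* (a) Eventually the trust-region constraint is inactive and $J_k=J(x_k,s_k)\subset\mathcal A$. The QP multipliers satisfy $\nabla_x\ell(x_k,z_k)=-B_ks_k\to0$. Lemma 3 gives $\Lambda_{J_k}\ne\emptyset$, so $s_k$ is a competitor in (7).

(b) Pass to a subsequence with $u^TB_ku\to b$, and fix $\alpha\ge0$. Put $\rho_i=(\alpha-\frac12)u^T\nabla^2c_i(\bar x)u$, and consider the linear program

$$\min_w\ \bar g^Tw\quad\text{subject to}\quad\bar a_i^Tw+\rho_i=0\ \ (i\in\mathcal E),\qquad\bar a_i^Tw+\rho_i\le0\ \ (i\in\mathcal A).$$

By (M), its dual is $\max_{v\in\Lambda}\sum_iv_i\rho_i$. Since $\Lambda$ is nonempty and compact, the program has a solution $w$, and the optimal values agree.

Let $\tilde s_k=-e_k+\alpha t_ku+t_k^2w$. For $i\in\mathcal E\cup\mathcal A$, Taylor's theorem gives

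$$c_i(x_k)+a_i(x_k)^T\tilde s_k=\alpha t_k\bar a_i^Tu+t_k^2(\bar a_i^Tw+\rho_i)+o(t_k^2).$$

Because $u\in\mathcal C$, inequality (17) shows that $\tilde s_k$ is within $o(t_k^2)$ of a feasible point of the subproblem. We expand $f$ in the same way and use $\bar g^Tu=0$, which holds for critical directions at a KT point. The optimality of $s_k$ then gives

$$q_k(s_k)\le\bar f+\tfrac12t_k^2\Big(\max_{v'\in\Lambda}(2\alpha-1)u^T\bar H(v')u+(\alpha-1)^2b\Big)+o(t_k^2).$$

On the other hand, (6) gives $q_k(s_k)\ge\bar f+\frac12t_k^2(b-u^T\bar H(v)u)+o(t_k^2)$ for each $v\in\Lambda$. Hence

$$b-u^T\bar H(v)u\le\max_{v'\in\Lambda}(2\alpha-1)u^T\bar H(v')u+(\alpha-1)^2b\qquad\text{for all }\alpha\ge0.$$

Letting $\alpha\to\infty$ shows that $b\ge0$. The choice $\alpha=\frac12$ then gives $u^T\bar H(v)u\ge\frac34b\ge0$. □

By part (a), the bound (16) is optimal up to a constant and the Taylor remainder $t_k\omega_k$. By part (b), a single multiplier with negative curvature in a critical direction rules out superlinear steps from points that approach $\bar x$ in that direction. This does not exclude particular runs that avoid such directions.

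In the following examples $\bar x=0$ and $M\ge1$, subscripts denote components, and $x^+$ is the result of a full step.

*Example 1 (continuous multiplier functions fail).* Consider

$$\min x_3\quad\text{subject to}\quad x_1^2+2x_2^2\le x_3,\quad2x_1^2+x_2^2\le x_3.$$

Here $\Lambda$ is the unit simplex, and (M) and (S) hold. Let $x_2=0$, let $y$ be near $\Lambda$, and put $b=2y_1+4y_2$. The step with matrix $H(x,y)$ gives

$$x_2^+=0,\qquad x_1^+=x_1\min\{1-2/b,\tfrac12\}.$$

If $x_1\neq0$, superlinear convergence therefore requires $y\to(1,0)$. By symmetry, in the plane $x_1=0$ it requires $y\to(0,1)$. Thus, for every multiplier function that is continuous at $\bar x$ with value in $\Lambda$, as in [17], full steps converge only linearly from some starting points arbitrarily close to $\bar x$. Theorem 2 applies to this problem.

*Example 2 (SOSC at one multiplier is not enough).* Consider

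$$\min x_2\quad\text{subject to}\quad x_1^2\le x_2,\quad-x_1^2\le x_2.$$

Condition (M) holds, and the multiplier $(1,0)$ satisfies SOSC. Every Hessian of the Lagrangian has the form $\operatorname{diag}(b,0)$. For $x_1\neq0$, the component $x_1^+$ is a local minimizer of

$$\tau\mapsto|2x_1\tau-x_1^2|+\tfrac b2(\tau-x_1)^2.$$

It lies between $x_1/2$ and $x_1$ if $b\ge0$, and it equals $x_1/2$ if $b<0$. No multiplier rule makes the full steps converge superlinearly.

*Example 3 (the condition on $\delta$ is not automatic).* For $\min x^2$ subject to $x^3=0$, condition (S) holds. But $\delta(x)=\frac23|x|$, and every SQP-step gives $x^+=\frac23x$.

## 4. Global convergence

The rules of section 3 are defined at every point and need no switch between a global and a local phase.

**Theorem 5.** *Assume (A1), (A2) and (A5), and let $B_k$ be given by Rule V or Rule P. Then the conclusion of Theorem 1 holds.*

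*Proof.* All multipliers lie in $\mathcal Y$, and (A3) follows from (A1) and (A2). For $y=y(x,\Delta)$, the second inequality in (14) gives

$$0\le-y_{\mathcal I}^Tc_{\mathcal I}^-(x)\le\Delta^2+y_{\mathcal E}^Tc_{\mathcal E}(x)+y_{\mathcal I}^Tc_{\mathcal I}^+(x)\le\Delta^2+Mh(x). \tag{18}$$

At a trial point $x=x_k+s$ we have $s\in\mathcal L(x_k)$ and $\|s\|_\infty\le\Delta$. Taylor's theorem on $X$ gives $h(x_k+s)\le C\Delta^2$ with a fixed constant $C$. Hence (2) holds with $M_L=1+MC$, and Theorem 1 applies. □

*Remark 3.* With $\Delta=0$, inequality (18) gives $\theta(x,y(x,0))\le(1+M^2)h(x)^2$. Under (A5), the restoration can therefore meet the requirements on $\theta$ simply by reducing $h$, as in [9].

## 5. Conclusions

Suppose that the iterates of Ulbrich's method converge and that the multiplier safeguard is large enough. With the multiplier rules given here, MFCQ and SOSC for all multipliers suffice for the method to take full, unmodified SQP-steps and converge q-superlinearly, or q-quadratically for Lipschitz second derivatives. Theorem 4 shows how little room is left for ordinary steps. Theorem 3 shows that, under (G), the remaining obstacle lies in the steps rather than in the filter.

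The rules require auxiliary subproblems in each iteration, and we have not tested their practical cost. The borderline case, in which the least curvature over $\Lambda$ vanishes in some critical direction, is not settled by our results.

## Appendix: Proof of Lemma 6

We omit the index $k$ and put $\tau=\|p\|=t(1+o(1))$. By (5) and (17) there is $s^1\in\mathcal L(x)$ with $e+s^1=O(t^2)$. The strictly convex problem (9) therefore has a solution $s^0$. Let $w=s^0-p$.

We first show that $w=o(t)$. Fix $v'\in\Lambda$. We have $\nabla_x\ell(x,v')=O(t)$, $v'^T(c+As^0)\le0$, and $v'^T(c+As^1)=O(t^2)$ by (5). Hence

$$g^T(s^0-s^1)=\nabla_x\ell(x,v')^T(s^0-s^1)-v'^T(c+As^0)+v'^T(c+As^1)\ge-O(t\|w\|+t^2).$$

Comparing the objective values of $s^0$ and $s^1$ in (9) gives

$$\|w\|^2\le\|s^1-p\|^2-2\tau g^T(s^0-s^1)\le O(\eta^2+t^2\|w\|+t^3).$$

Thus $w=o(t)$. In particular $s^0\to0$, and $J=J(x,s^0)\subset\mathcal A$ for large $k$.

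A multiplier $z$ of (9) satisfies $z_J\ge0$, $z_{\mathcal I\setminus J}=0$ and $\nabla_x\ell(x,z)=-w/\tau\to0$. Lemma 3 provides $v\in\Lambda_J$ with

$$z-v=O(\|w\|/t+t). \tag{19}$$

Both $z$ and $v$ are supported in $\mathcal E\cup J$, where $c+As^0$ vanishes. Hence $v^T(c+As^0)=0$ and $(z-v)^TAw=-(z-v)^T(c+Ap)$. It follows that

$$\frac{\|w\|^2}{\tau}=-\nabla_x\ell(x,z)^Tw=-\nabla_x\ell(x,v)^Tw+(z-v)^T(c+Ap).$$

By (5), $\hat c+\hat Ap=O(\eta)$. Using (19) and $t^2\le\eta$, we obtain

$$\|w\|^2=O\big(t^2\|w\|+(\|w\|+t^2)\eta\big)=O(\eta\|w\|+\eta^2).$$

Therefore $w=O(\eta)$. This gives $e+s^0=O(\eta)$, and (19) gives $z-v=O(\eta/t)$. □
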